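\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\begin{document}
\title{Push-sum on independent random graphs:\\ moving targets and an infinite flow theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study push-sum on random directed graphs with $n$ nodes and self-loops. The graphs are independent in time, but need not be identically distributed or uniformly connected. We bound the mean square error at each node by $(1-\kappa/4)^{Q(t)}$ times the squared range of the data. Here $Q(t)$ counts the disjoint time windows in which the random walk driven by the \emph{expected} weight matrices meets every moving target with probability at least $3/4$. One can take $\kappa=1/n$ in general, and $\kappa=1/4$ for independent links. Average consensus is therefore reached almost surely whenever $Q(t)\to\infty$, with no hypothesis on the auxiliary states. When the link probabilities are approximately reciprocal, we deduce that the directed infinite flow property is necessary and sufficient for convergence from every starting time. The error then decays exponentially in the number of connectivity epochs, whatever their lengths. Approximate reciprocity and infinite flow together characterize the independent sequences on which push-sum converges in probability under all summable perturbations. Unlike its counterpart for consensus dynamics, the infinite flow theorem fails if the link probabilities may depend on the past.
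\end{abstract}

\section{Introduction}

The push-sum algorithm~\cite{KDG} computes an average over a directed network. It applies one column-stochastic iteration both to the data and to a vector of auxiliary states, and each node reports the ratio of its two values. It is a basic component of distributed optimization on directed graphs~\cite{NO}. The division removes the bias caused by one-way links, but it also complicates the analysis. On random graphs the auxiliary states can become arbitrarily small, and at such times convergence of the linear iteration says little about the ratio.

Most convergence theorems control the auxiliary states through some uniformity in time. B\'en\'ezit et al.~\cite{BBTTV} treat stationary ergodic sequences, for which the exact rate~\cite{GG} and computable bounds~\cite{GK23,GK26} have since been found. Nedi\'c and Olshevsky~\cite{NO} treat deterministic sequences that are connected over windows of bounded length, and slowly growing windows are allowed in~\cite{OPS}. Rezaienia, Gharesifard, Linder and Touri~\cite{RGLT} turned to nonstationary random sequences and introduced the \emph{directed infinite flow property}. They prove almost sure convergence under this property and two more conditions on the sample paths. The lengths $\ell_q$ of successive connectivity blocks must satisfy $\sum_q n^{-\ell_q}=\infty$, and the auxiliary states must all exceed a fixed constant infinitely often. They verify both conditions for independent links whose probabilities are $B$-irreducible and, when nonzero, bounded below.

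The model for~\cite{RGLT} is the theory of row-stochastic consensus dynamics, where much more is known. Touri and Nedi\'c~\cite{TN} showed that, for independent, strongly aperiodic matrices that are balanced in expectation, infinite flow alone decides whether consensus is reached. Balance has been relaxed to approximate reciprocity~\cite{PFT}, and independence to adaptedness~\cite{TL}. These theorems do not cover the push-sum ratios. The matrices that drive the ratios depend on the whole past, and their diagonals are not bounded below.

This paper develops such a theory for push-sum on graphs that are independent in time.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds the error by a quantity computed from the expected matrices alone. It gives almost sure convergence whenever no sequence of nodes can evade the walk that these matrices define. For independent sequences, this contains the convergence result of~\cite{RGLT} and removes its hypothesis on the auxiliary states.
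\item Theorem~\ref{thm:flow} is an infinite flow theorem for push-sum. If the link probabilities are approximately reciprocal, the directed infinite flow property is necessary and sufficient for average consensus from every starting time. Different links may operate on unrelated time scales, and the realized graphs need not contain any two-way link.
\item Theorem~\ref{thm:robust} identifies this class exactly. An independent sequence is approximately reciprocal and has directed infinite flow if and only if push-sum converges in probability under every summable perturbation.
\end{itemize}
The condition in Theorem~\ref{thm:main} is necessary in the settings of Corollary~\ref{cor:ergodic}, Theorem~\ref{thm:flow} and Example~\ref{ex:path}. We do not claim that it is necessary in general. Dependent sequences, such as the stationary ones of~\cite{BBTTV}, are outside our scope, and Example~\ref{ex:adaptive} shows that Theorem~\ref{thm:flow} fails for adapted sequences.

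The proof of Theorem~\ref{thm:main} never estimates the auxiliary states. We follow the position of the largest entry in a row of the matrix product backwards in time. The error is at most the fraction of the mass that never meets this moving target. The target depends only on later graphs, which lets us replace the random matrices by their expectations. For that step we use the time-varying quadratic norms of~\cite{TN}. Bounds on the noise of an averaging process in terms of its dissipation appear in~\cite{FH,KQS}, and hitting times of moving targets are studied for homogeneous chains in~\cite{Ol,SW}. To our knowledge, the connection between moving targets and push-sum is new.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:targets} develops the moving target estimates, from which Section~\ref{sec:conv} derives the general convergence theorem. Section~\ref{sec:recip} treats approximately reciprocal sequences, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

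\section{Mathematical Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. A set $S\subset[n]$ is nontrivial if both $S$ and its complement $\bar S$ are nonempty. We write $e_i$ for the unit vectors, $\ones$ for the all-ones vector, $A'$ for the transpose of $A$, and $A^j$ for its $j$th column. Inequalities between vectors hold entrywise, and $\osc(v)=\max_iv_i-\min_iv_i$. For a stochastic vector $\mu$,
\[
\Var_\mu(v)=\sum_i\mu_iv_i^2-\Big(\sum_i\mu_iv_i\Big)^2=\sum_{i<k}\mu_i\mu_k(v_i-v_k)^2 .
\]

\subsection{Graph theory}
All graphs are directed, have node set $[n]$, and have a self-loop at each node. Let $d_j$ be the out-degree of $j$, counting the self-loop. The \emph{weight matrix} of a graph has entries $W_{ij}=1/d_j$ if $j\to i$ is a link, and $W_{ij}=0$ otherwise. It is column-stochastic, and $W_{jj}\ge1/n$.

\subsection{Sequences of random stochastic matrices}
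Given independent random column-stochastic matrices $W(0),W(1),\dots$, let
\[
\Phi(t,s)=W(t-1)\cdots W(s),\qquad \Phi(s,s)=I .
\]
A bar on a matrix or on $y$ denotes its expectation. By independence, $\bar\Phi(t,s)=\bar W(t-1)\cdots\bar W(s)$.

\begin{assumption}\label{as:main}
The matrices $W(t)$ are independent and column-stochastic, with positive diagonal entries. There is $\kappa\in(0,1]$ such that
\begin{equation}\label{eq:split}
\Ex\big[\Var_{W^j(t)}(v)\big]\ge\kappa\Var_{\bar W^j(t)}(v)\qquad\text{for all }t\ge0,\ j\in[n],\ v\in\mathbb R^n .
\end{equation}
\end{assumption}

An \emph{independent graph sequence} is a sequence $\{\G(t)\}$ of independent random graphs. The links within one graph may be dependent. By Lemma~\ref{lem:split} in the Appendix, the weight matrices of every such sequence satisfy Assumption~\ref{as:main} with $\kappa=1/n$. If the links are independent, as in the $B$-irreducible model of~\cite{RGLT}, they satisfy it with $\kappa=1/4$.

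Let $P_{ij}(t)$ be the probability that $j\to i$ is a link of $\G(t)$. Then
\begin{equation}\label{eq:PW}
P_{ij}(t)/n\le\bar W_{ij}(t)\le P_{ij}(t).
\end{equation}
For nontrivial $S$, let
\[
\inn_S(s,t)=\sum_{u=s}^{t-1}\ \sum_{i\in S,\,j\notin S}P_{ij}(u),\qquad \out_S(s,t)=\inn_{\bar S}(s,t).
\]
The sequence has the \emph{directed infinite flow property} if $\inn_S(0,\infty)=\infty$ for every nontrivial $S$. By the Borel--Cantelli lemmas, this holds if and only if $\{W(t)\}$ almost surely has the property of that name in~\cite{RGLT}. The \emph{infinite flow graph} consists of the links $j\to i$ with $\sum_tP_{ij}(t)=\infty$.

\section{Problem Statement}\label{sec:problem}

Node $i$ holds a real number $x_i(0)$ and wants to learn $\bar x=\frac1n\ones'x(0)$. Push-sum is the iteration
\begin{equation}\label{eq:ps}
x(t+1)=W(t)x(t),\qquad y(t+1)=W(t)y(t),\qquad z_i(t)=\frac{x_i(t)}{y_i(t)},
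\end{equation}
with $y(0)=\ones$. The auxiliary states $y_i(t)$ are positive and sum to $n$. Each $z_i(t+1)$ is a convex combination of the entries of $z(t)$, so the error
\[
\Delta(t)=\max_i|z_i(t)-\bar x|
\]
is nonincreasing.

A single complete graph produces the exact average, whatever happens afterwards. As in the theory of ergodicity, we therefore consider all starting times.

\begin{definition}
The sequence $\{W(t)\}$ \emph{admits average consensus} if, almost surely, for every $s\ge0$ and every $x(s)$, the iteration~\eqref{eq:ps} started at time $s$ with $y(s)=\ones$ satisfies $z_i(t)\to\frac1n\ones'x(s)$ for all $i$.
\end{definition}

Taking $x(s)=e_j$ shows that this is equivalent to
\begin{equation}\label{eq:rows}
\lim_{t\to\infty}\frac{\Phi_{ij}(t,s)}{\sum_k\Phi_{ik}(t,s)}=\frac1n\qquad\text{for all }i,j,s,\text{ almost surely.}
\end{equation}
We seek conditions for~\eqref{eq:rows}, and rates, that involve only the expected matrices or the link probabilities.

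\section{Moving Targets}\label{sec:targets}

The \emph{mean walk} is the Markov chain $\{X_t\}$ on $[n]$ with $\Pr(X_{t+1}=i\mid X_t=j)=\bar W_{ij}(t)$.

\begin{definition}[Evasion]
For $s<t$, the \emph{evasion coefficient} is
\[
\beta(s,t)=\max_{j\in[n]}\ \max_{i_{s+1},\dots,i_t\in[n]}\Pr\big(X_u\ne i_u\text{ for all }s<u\le t\ \big|\ X_s=j\big).
\]
Let $Q(t)$ be the largest number of disjoint intervals $[r,s)\subseteq[0,t)$ with $\beta(r,s)\le1/4$. The mean walk is \emph{inescapable} if $\beta(s,t)\to0$ as $t\to\infty$, for every $s$.
\end{definition}

By the Markov property, and by considering time $t$ alone,
\begin{equation}\label{eq:beta}
\beta(r,t)\le\beta(r,s)\beta(s,t),\qquad \beta(s,t)\le1-\min_{i,j}\bar\Phi_{ij}(t,s).
\end{equation}
In particular, the mean walk is inescapable if and only if $Q(t)\to\infty$. By compactness of $[n]^{\mathbb N}$, this is also equivalent to the following statement: from any starting time and node, the walk almost surely meets any deterministic sequence of nodes infinitely often.

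We now attach a random target to the algorithm. Fix a node $i$ and a time $t$. For $0\le u\le t$, let
\[
h_u=\Phi(t,u)'e_i,\qquad M_u=\max_jh_u(j),
\]
and let $I_u$ be the smallest index at which the maximum is attained. Thus $h_u=W(u)'h_{u+1}$. Since $W(u)'$ is row-stochastic with a positive diagonal, $0<M_u\le M_{u+1}$. Let $Z_u$ be the diagonal matrix that sets coordinate $I_u$ to zero and keeps the others. Define
\begin{equation}\label{eq:a}
a_t=\ones,\qquad a_u=W(u)'Z_{u+1}a_{u+1}\quad(0\le u<t).
\end{equation}
Then $a_u(j)\in[0,1]$ is the fraction of a unit mass, placed at node $j$ at time $u$, that avoids the target $I$ at times $u+1,\dots,t$. Note that $h_u$, $Z_u$ and $a_u$ are measurable with respect to
\[
\F_u=\sigma\big(W(u),\dots,W(t-1)\big),
\]
where $\F_t$ is trivial.

The first estimate holds on every sample path.

\begin{proposition}\label{prop:path}
We have $|z_i(t)-\bar x|\le\osc(x(0))\cdot\frac1n\sum_ja_0(j)$.
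\end{proposition}

\begin{proof}
We show by backward induction that $h_u\ge M_u(\ones-a_u)$. At $u=t$ the right side is zero. Suppose the claim holds at $u+1$. Since $h_{u+1}(I_{u+1})=M_{u+1}$, it improves to
\[
h_{u+1}\ge M_{u+1}(\ones-Z_{u+1}a_{u+1}).
\]
Multiplying by $W(u)'$ gives $h_u\ge M_{u+1}(\ones-a_u)\ge M_u(\ones-a_u)$.

Now $z_i(t)=\mu'x(0)$, where $\mu=h_0/(\ones'h_0)$ is a stochastic vector. Since $\ones'h_0\le nM_0$, we get $\mu\ge(\ones-a_0)/n$. The vector $\ones/n$ satisfies the same inequality. After this common part is removed, two nonnegative vectors remain, each of total mass $\frac1n\sum_ja_0(j)$. Their inner products with $x(0)$ differ by at most this mass times $\osc(x(0))$.
\end{proof}

The target $I$ is correlated with the matrices that move the mass, so $\Ex[a_0]$ is not an avoidance probability of the mean walk. The next estimate deals with this correlation. Let
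\[
\pi(u)=\bar y(u)/n,\qquad \|v\|_u^2=\sum_j\pi_j(u)v_j^2,\qquad A_u=\Ex\|a_u\|_u^2 .
\]

\begin{proposition}\label{prop:contract}
Under Assumption~\ref{as:main}, $A_u$ is nondecreasing in $u$. If $0\le r<s\le t$ and $\beta(r,s)\le1/4$, then $A_r\le(1-\kappa/4)A_s$.
\end{proposition}

\begin{proof}
For a deterministic vector $v$, put
\[
D_u(v)=\sum_j\pi_j(u)\,\Ex\big[\Var_{W^j(u)}(v)\big].
\]
Since $\pi(u+1)=\bar W(u)\pi(u)$, we have
\begin{equation}\label{eq:energy}
\Ex\|W(u)'v\|_u^2=\|v\|_{u+1}^2-D_u(v),\qquad \|\bar W(u)'v\|_u\le\|v\|_{u+1}.
\end{equation}
By the law of total variance,
\[
\Var_{\bar W^j(u)}(v)=\Ex\big[\Var_{W^j(u)}(v)\big]+\Ex\big[\big((W^j(u)-\bar W^j(u))'v\big)^2\big].
\]
Together with~\eqref{eq:split}, this gives
\begin{equation}\label{eq:noise}
\Ex\|(W(u)-\bar W(u))'v\|_u^2\le\frac{1-\kappa}{\kappa}D_u(v).
\end{equation}
The vector $v_u=Z_{u+1}a_{u+1}$ is $\F_{u+1}$-measurable, hence independent of $W(u)$. So both~\eqref{eq:energy} and~\eqref{eq:noise} apply to it conditionally on $\F_{u+1}$. As $Z_{u+1}$ does not increase the norm,
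\begin{equation}\label{eq:dissip}
0\le\Ex[D_u(v_u)]\le A_{u+1}-A_u .
\end{equation}
This proves the first claim.

For the second claim, run the expected matrices against the same random target:
\[
b_s=a_s,\qquad b_u=\bar W(u)'Z_{u+1}b_{u+1}\quad(r\le u<s).
\]
Then $b_u$ is $\F_u$-measurable, and
\[
a_u-b_u=\bar W(u)'Z_{u+1}(a_{u+1}-b_{u+1})+(W(u)-\bar W(u))'v_u .
\]
The first term is $\F_{u+1}$-measurable, and the second has conditional mean zero. The cross term therefore vanishes in expectation. By \eqref{eq:energy}--\eqref{eq:dissip},
\[
\Ex\|a_u-b_u\|_u^2\le\Ex\|a_{u+1}-b_{u+1}\|_{u+1}^2+\frac{1-\kappa}{\kappa}(A_{u+1}-A_u).
\]
Summing over $r\le u<s$, we obtain
\begin{equation}\label{eq:ab}
\Ex\|a_r-b_r\|_r^2\le\frac{1-\kappa}{\kappa}(A_s-A_r).
\end{equation}

Next fix a realization of the matrices, so that $I_{r+1},\dots,I_s$ and $a_s$ are fixed. Let $\mathbf E_j$ denote expectation over a mean walk with $X_r=j$. Then
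\[
b_r(j)=\mathbf E_j\big[a_s(X_s)\,1_{\{X_u\ne I_u\text{ for all }r<u\le s\}}\big].
\]
By the Cauchy--Schwarz inequality, $b_r(j)^2\le\beta(r,s)\,\mathbf E_j[a_s(X_s)^2]$. Averaging over $j$ with weights $\pi_j(r)$ gives $\|b_r\|_r^2\le\frac14\|a_s\|_s^2$. With~\eqref{eq:ab} and Minkowski's inequality, this yields
\[
\sqrt{A_r}\le\frac12\sqrt{A_s}+\sqrt{\frac{1-\kappa}{\kappa}(A_s-A_r)} .
\]
If $A_r>(1-\kappa/4)A_s$, then $A_s>0$ and
\[
\sqrt{1-\kappa/4}<\sqrt{A_r/A_s}\le\frac{1+\sqrt{1-\kappa}}2\le\sqrt{1-\kappa/2},
\]
where the last step uses concavity of the square root. This is a contradiction.
\end{proof}

\section{Convergence of Push-Sum}\label{sec:conv}

The two propositions combine into the general convergence theorem.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, for all $i\in[n]$ and $t\ge0$,
\begin{equation}\label{eq:main}
\Ex\big[(z_i(t)-\bar x)^2\big]\le\osc(x(0))^2\Big(1-\frac\kappa4\Big)^{Q(t)} .
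\end{equation}
If the mean walk is inescapable, then $\{W(t)\}$ admits average consensus. In that case, almost surely,
\[
\Delta(t)\le\osc(x(0))\,Q(t)\,e^{-\kappa Q(t)/8}\qquad\text{for all large }t .
\]
\end{theorem}

\begin{proof}
Since $\pi(0)=\ones/n$, Proposition~\ref{prop:path} and the Cauchy--Schwarz inequality bound the left side of~\eqref{eq:main} by $\osc(x(0))^2A_0$. Since $A_t=1$, Proposition~\ref{prop:contract} gives $A_0\le(1-\kappa/4)^{Q(t)}$.

Suppose the walk is inescapable, and let $\tau_q=\min\{t:Q(t)\ge q\}$. By~\eqref{eq:main}, Markov's inequality and a union bound over the nodes,
\[
\Pr\big(\Delta(\tau_q)>\osc(x(0))\,q\,e^{-\kappa q/8}\big)\le n/q^2 .
\]
The almost sure bound follows from the Borel--Cantelli lemma, because $\Delta(t)\le\Delta(\tau_{Q(t)})$. The hypotheses also hold for each shifted sequence $\{W(s+t)\}_{t\ge0}$. Applying the result to these sequences, with the unit vectors as data, proves~\eqref{eq:rows}.
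\end{proof}

The following series test is often the easiest way to apply the theorem.

\begin{corollary}\label{cor:series}
Let Assumption~\ref{as:main} hold. Let $[s_k,t_k)$ be disjoint intervals, let $\delta_k$ be the smallest entry of $\bar\Phi(t_k,s_k)$, and let $\Sigma(t)=\sum_{k:\,t_k\le t}\delta_k$. Then
\[
\Ex\big[(z_i(t)-\bar x)^2\big]\le e^{1/4}\osc(x(0))^2e^{-\kappa\Sigma(t)/8}.
\]
If $\sum_k\delta_k=\infty$, the mean walk is inescapable and $\{W(t)\}$ admits average consensus.
\end{corollary}

\begin{proof}
Group consecutive intervals, closing each group as soon as its $\delta_k$ sum to at least $\ln4$. By~\eqref{eq:beta}, the interval spanned by a closed group has $\beta\le1/4$. Since $\delta_k\le1/2$, every group has sum less than $2$. Hence $Q(t)\ge\Sigma(t)/2-1$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}\label{rem:source}
In~\cite{RGLT} a sample path is cut into blocks of lengths $\ell_q$, and the matrix product over the $q$th block is shown to have entries at least $n^{-\ell_q}$. For a \emph{deterministic} target, independence implies that the avoidance probability of the mean walk is the expected fraction of mass that avoids the target. Therefore
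\[
\beta(s,t)\le\Ex\prod_q(1-n^{-\ell_q}),
\]
where the product is over the blocks contained in $[s,t)$. If $\sum_qn^{-\ell_q}=\infty$ almost surely, the mean walk is thus inescapable. For independent sequences, Theorem~\ref{thm:main} then gives the conclusion of~\cite[Proposition~4]{RGLT} without its hypothesis on $y(t)$.
\end{remark}

If that hypothesis is imposed on the expectation of $y(t)$, an exact criterion results. Call $\{\bar W(t)\}$ \emph{weakly ergodic} if $\bar\Phi(t,s)(e_j-e_k)\to0$ as $t\to\infty$, for all $j,k,s$.

\begin{corollary}\label{cor:ergodic}
Let Assumption~\ref{as:main} hold, and suppose that $\limsup_t\min_i\bar y_i(t)>0$. Then $\{W(t)\}$ admits average consensus if and only if $\{\bar W(t)\}$ is weakly ergodic, and this holds if and only if the mean walk is inescapable.
\end{corollary}

\begin{proof}
Entries of $\Phi(t,s)$ lie in $[0,1]$, so~\eqref{eq:rows} implies $\Phi(t,s)(e_j-e_k)\to0$ almost surely. Weak ergodicity follows by bounded convergence.

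Now assume weak ergodicity, and choose $\delta>0$ with $\bar y(t)\ge\delta\ones$ for infinitely many $t$. The vector $\bar y(t)/n$ is a convex combination of the columns of $\bar\Phi(t,s)$, and the differences of these columns tend to zero. So for every $s$ there is $t>s$ such that all entries of $\bar\Phi(t,s)$ are at least $\delta/(2n)$. By Corollary~\ref{cor:series} the walk is inescapable, which in turn implies average consensus.
\end{proof}

\section{Approximately Reciprocal Sequences}\label{sec:recip}

In this section $\{\G(t)\}$ is an independent graph sequence and $\{W(t)\}$ is its sequence of weight matrices. We apply a notion from~\cite{PFT} to the link probabilities.

\begin{definition}[Approximate Reciprocity]
The sequence is \emph{approximately reciprocal} if there are constants $K\ge1$ and $L\ge0$ such that
\[
\out_S(s,t)\le K\inn_S(s,t)+L\qquad\text{for all nontrivial }S\text{ and all }s\le t .
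\]
\end{definition}

This holds with $L=0$ if $P_{ij}(t)\le KP_{ji}(t)$ for all $i,j,t$, however small or irregular the probabilities are. It also holds if $P(t)$ is $B$-irreducible with nonzero entries at least $\epsilon$, as in~\cite{RGLT}. In that case $\inn_S(s,t)\ge\epsilon((t-s)/B-2)$, while $\out_S(s,t)\le n^2(t-s)$. In particular, it covers deterministic $B$-connected sequences and i.i.d.\ sequences with irreducible $P$.

We measure time in \emph{connectivity epochs}. Let $k_0=0$, and let $k_{q+1}$ be the first $t>k_q$ such that $\inn_S(k_q,t)\ge1$ for all nontrivial $S$. Let $N(t)=\max\{q:k_q\le t\}$. The directed infinite flow property says exactly that $N(t)\to\infty$.

\begin{theorem}\label{thm:flow}
Let $\{\G(t)\}$ be an independent graph sequence that is approximately reciprocal with constants $K$ and $L$. Put $\delta=(2Kn^{2L+3})^{-(n-1)}$.
\begin{enumerate}[(i)]
\item For all $i$ and $t$,
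\[
\Ex\big[(z_i(t)-\bar x)^2\big]\le2\osc(x(0))^2\exp\Big(-\frac{\delta N(t)}{8n^2}\Big).
\]
\item The sequence admits average consensus if and only if it has the directed infinite flow property.
\item With or without that property, every $z_i(t)$ converges almost surely. The limits agree on each weakly connected component of the infinite flow graph.
\end{enumerate}
\end{theorem}

In~\cite{RGLT} the contraction per block is $1-n^{-\ell_q}$. In part (i), the lengths of the epochs play no role.

In optimization and tracking, push-sum is driven by inputs~\cite{NO}. We consider the perturbed iteration
\begin{equation}\label{eq:pert}
x(0)=\xi(0),\qquad x(t+1)=W(t)x(t)+\xi(t+1),
\end{equation}
with $y$ and $z$ as in~\eqref{eq:ps}.

\begin{theorem}\label{thm:robust}
For an independent graph sequence, the following are equivalent.
\begin{enumerate}[(a)]
\item The sequence is approximately reciprocal and has the directed infinite flow property.
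\item For all deterministic inputs with $\sum_t\|\xi(t)\|_1<\infty$, every $z_i(t)$ in~\eqref{eq:pert} converges in probability to $\frac1n\sum_t\ones'\xi(t)$.
\end{enumerate}
\end{theorem}

We need two lemmas. The first concerns only the expected matrices. It is a quantitative, column-stochastic relative of results in~\cite{TN,PFT}, and the induction on the size of a set follows~\cite{TN}.

\begin{lemma}\label{lem:spread}
Under the hypotheses of Theorem~\ref{thm:flow}, $\bar y(t)\ge\delta\ones$ for all $t$. Moreover, all entries of $\bar\Phi(k_{q+n-1},k_q)$ are at least $\delta$ whenever $k_{q+n-1}<\infty$.
\end{lemma}

\begin{proof}
Let $c=(2Kn^{2L+3})^{-1}$, so that $\delta=c^{n-1}$. Let $v_u$ be nonnegative vectors with $v_{u+1}=\bar W(u)v_u$, and write $v_u(S)=\sum_{j\in S}v_u(j)$.

\emph{Claim.} Let $S$ be nontrivial and let $s\le t$. Suppose that $v_u(S\cup\{j\})\ge b$ for all $j\notin S$ and $s\le u\le t$. If $\inn_S(s,t)\ge1/K$, or if $v_s(S)\ge b/2$, then $v_t(S)\ge cb$.

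To prove the claim, let $o(u)=\min\{\out_S(u,u+1),\,1-1/n\}$. By~\eqref{eq:PW} and $\bar W_{jj}(u)\ge1/n$,
\begin{equation}\label{eq:mass}
v_{u+1}(S)\ge(1-o(u))\,v_u(S)+\frac1n\inn_S(u,u+1)\min_{j\notin S}v_u(j).
\end{equation}
Concavity of $\ln(1-o)$ on $[0,1-1/n]$ gives $1-o(u)\ge n^{-2o(u)}$. The case $s=t$ is trivial, so let $s<t$. Let $r$ be the last time in $[s,t)$ with $\inn_S(r,t)\ge1/K$, and put $r=s$ if there is none. Then $\inn_S(r+1,t)<1/K$, so $\out_S(r+1,t)\le L+1$. It follows that
\[
\prod_{r<u<t}(1-o(u))\ge n^{-2L-2},\qquad 1-o(r)\ge1/n .
\]
If $v_u(S)\ge b/2$ for some $u\in[r,t]$, then~\eqref{eq:mass} gives $v_t(S)\ge n^{-2L-3}b/2\ge cb$. Otherwise $v_u(j)\ge b/2$ for all $j\notin S$ and $u\in[r,t]$. In this case the hypotheses of the claim also force $\inn_S(r,t)\ge1/K$. Iterating~\eqref{eq:mass} gives
\[
v_t(S)\ge n^{-2L-2}\cdot\frac1{nK}\cdot\frac b2=cb .
\]
This proves the claim.

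Take first $v_0=\ones$, and apply the claim with $s=0$ and its second alternative. By induction on $p=0,\dots,n-1$, every set of $n-p$ nodes has mass at least $c^p$ at all times. The case $p=n-1$ is the first assertion.

Take next $v_{k_q}=e_j$, and apply the claim with $s=k_{q+p}$ and its first alternative. By induction on $p$, every set of $n-p$ nodes has mass at least $c^p$ at all times $u\ge k_{q+p}$. The case $p=n-1$ is the second assertion.
\end{proof}

The second lemma passes from the expected auxiliary states to the random ones.

\begin{lemma}\label{lem:tail}
Suppose that an independent graph sequence satisfies $\bar y(t)\ge\delta\ones$ for all $t$, where $\delta>0$. Let $\rho=\delta/(2n^2)$. Then
\[
\Pr\big(y_i(t)\le\rho^k\big)\le(1-\rho)^k\qquad\text{for all }i,\ t\text{ and integers }k\ge0 .
\]
\end{lemma}

\begin{proof}
Use $h_u$, $M_u$ and $\F_u$ from Section~\ref{sec:targets}. We have $y_i(t)=y(u)'h_u$ for every $u\le t$, and $y(u)$ is independent of $\F_u$. Hence
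\[
M_0\le y_i(t)\le nM_0,\qquad \Ex[y_i(t)\mid\F_u]=\bar y(u)'h_u\ge\delta M_u .
\]
Also $M_t=1$ and $M_{u+1}/n\le M_u\le M_{u+1}$.

The event $\{M_0\le\rho^k\}$ is the disjoint union of the events $E_u\in\F_u$ on which $u$ is the largest time with $M_u\le\rho^k$. On $E_u$ we have $M_u\ge\rho^k/n$ and $M_0\le\rho^k$. Therefore, on $E_u$,
\[
2n\rho^{k+1}=\frac{\delta\rho^k}{n}\le\Ex[y_i(t)\mid\F_u]\le n\rho^{k+1}+n\rho^k\,\Pr\big(M_0>\rho^{k+1}\mid\F_u\big).
\]
The last conditional probability is thus at least $\rho$. Summing over $u$ gives
\[
\Pr(M_0\le\rho^{k+1})\le(1-\rho)\Pr(M_0\le\rho^k).
\]
The lemma follows by induction, since $y_i(t)\ge M_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Apply Corollary~\ref{cor:series}, with $\kappa=1/n$, to consecutive blocks of $n-1$ epochs. By Lemma~\ref{lem:spread},
\[
\Sigma(t)\ge\delta\Big\lfloor\frac{N(t)}{n-1}\Big\rfloor\ge\frac{\delta N(t)}n-1 .
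\]
Since $e^{3/8}\le2$, this proves (i) and the sufficiency in (ii).

For necessity, suppose that $\inn_S(0,\infty)<\infty$, and choose $s$ with $\inn_S(s,\infty)\le1/2$. With probability at least $1/2$, no link enters $S$ from time $s$ on. Start the algorithm at time $s$ with $x(s)=e_j$, where $j\notin S$. On that event $z_i(t)=0$ for all $i\in S$ and $t\ge s$, although the average is $1/n$.

For (iii), delete from every $\G(t)$ the links that join different weakly connected components of the infinite flow graph. The probabilities of the deleted links have a finite sum $\Lambda$. So, almost surely, the new sequence agrees with the old one from some time $s$ on. Let $C$ be a component with at least two nodes. On $C$, the new sequence is independent and approximately reciprocal, with constants $K$ and $L+K\Lambda$. Each nontrivial subset of $C$ has infinite flow in at least one direction, hence in both by reciprocity. By (ii), the new sequence satisfies~\eqref{eq:rows} on $C$, simultaneously for all starting times. It follows that
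\[
z_i(t)\to\frac{\sum_{j\in C}x_j(s)}{\sum_{j\in C}y_j(s)}\qquad\text{for all }i\in C .
\]
If $C=\{i\}$, then $z_i(t)$ is constant from time $s$ on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Assume (a), and let $m(t)=\frac1n\sum_{s\le t}\ones'\xi(s)$. With $h_s=\Phi(t,s)'e_i$, we have $x_i(t)=\sum_{s\le t}h_s'\xi(s)$. The number $y_i(t)/n=h_s'y(s)/n$ is a convex combination of the entries of $h_s$. Hence
\[
|x_i(t)-m(t)y_i(t)|\le\sum_{s\le t}\osc\big(\Phi(t,s)'e_i\big)\,\|\xi(s)\|_1 .
\]
Each oscillation is at most $1$. By Theorem~\ref{thm:flow}(ii) and~\eqref{eq:rows}, it tends to zero almost surely for each fixed $s$. The sum therefore tends to zero almost surely, by dominated convergence. By Lemmas~\ref{lem:spread} and~\ref{lem:tail}, the variables $1/y_i(t)$ are bounded in probability. Thus $z_i(t)-m(t)\to0$ in probability, which is (b).

Assume (b). If directed infinite flow failed, we could choose $S$, $s$ and $j$ as in the proof of Theorem~\ref{thm:flow}(ii). The single input $\xi(s)=e_j$ would then contradict (b).

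We next show that $\eta=\inf_{i,t}\bar y_i(t)$ is positive. If not, there are a node $i$ and times $t_1<t_2<\cdots$ with $\bar y_i(t_k)\le4^{-k}$. Let $\xi(t_k)=2^{-k}e_i$, and let all other inputs be zero. Then $x(t)\ge0$ for all $t$, and $x_i(t_k)\ge2^{-k}$. By Markov's inequality, $y_i(t_k)\le2\cdot4^{-k}$ with probability at least $1/2$. On that event $z_i(t_k)\ge2^{k-1}$, which contradicts (b).

Finally, the mass $\sum_{i\in S}\bar y_i(u)$ always lies in $[0,n]$. So, during $[s,t)$, the total $\bar y$-mass that leaves $S$ exceeds the total that enters by at most $n$. Using~\eqref{eq:PW} and $\eta\le\bar y_j(u)\le n$, we get
\[
\frac\eta n\out_S(s,t)\le n\inn_S(s,t)+n .
\]
This is approximate reciprocity with $K=L=n^2/\eta$.
\end{proof}

\begin{remark}
Consider the model of~\cite{RGLT}, with independent links and $B$-irreducible probabilities whose nonzero entries are at least $\epsilon$. Within $n-1$ consecutive windows of length $B$, the mean walk can go from any node to any other in at most $n-1$ moves. So the expected product over these windows has entries at least $\epsilon^{n-1}n^{-(n-1)B}$. Corollary~\ref{cor:series} with $\kappa=1/4$ and Jensen's inequality give
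\[
\Ex\ln|z_i(t)-\bar x|\le\ln\big(2\osc(x(0))\big)-\frac{\epsilon^{n-1}n^{-(n-1)B}}{64nB}\,t .
\]
This rate is polynomial in $\epsilon$. The rate in~\cite[Theorem~2]{RGLT} is of order $\frac p{nB}n^{-4nB/p}$, where $p=\epsilon^{2(n-1)}$.
\end{remark}

\section{Examples}\label{sec:examples}

We first show that the exponent in~\eqref{eq:main} can have the right order for every $n$.

\begin{example}
In each round, let all nodes send to one node chosen uniformly at random. Here $\kappa=1/2$ is admissible, and all entries of $\bar W(t)$ are at least $1/(2n)$. Hence $Q(t)\ge\lfloor t/(3n)\rfloor$. On the other hand, node $i$ receives nothing before time $t$ with probability $(1-1/n)^t$. For $x(0)=e_i$, we obtain
\[
(1-1/n)^{t+2}\le\Ex\big[(z_i(t)-\bar x)^2\big]\le(7/8)^{\lfloor t/(3n)\rfloor}.
\]
\end{example}

The other two examples use the path on the nodes $1,2,3,4$, in the spirit of Moreau's counterexample for consensus dynamics~\cite{Mo}. Both rest on one observation. Start from $x=(1,1,0,0)'$, and suppose that the total $y$-mass ever sent between nodes $2$ and $3$ is at most $1/2$. Since $0\le x\le y$, we always have $x_3+x_4\le1/2$ and $y_3+y_4\ge3/2$. Hence
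\begin{equation}\label{eq:fail}
\min\{z_3(t),z_4(t)\}\le1/3<\bar x\qquad\text{for all }t .
\end{equation}

\begin{example}[Infinite flow without reciprocity]\label{ex:path}
Fix $p\in(0,1]$ and integers $m_k\ge1$. Stage $k$ has $m_k+2$ rounds. The first has the links $1\to2$ and $4\to3$. In each of the next $m_k$ rounds, the links $2\to1$ and $3\to4$ are present independently with probability $p$. The last round has the links $2\to3$ and $3\to2$. The directed infinite flow property always holds. With $r_k=(1-p/2)^{m_k}$, we claim that
\[
\text{average consensus is admitted}\iff\sum_kr_k=\infty .
\]

Consider stage $k$ together with the first two rounds of stage $k+1$. From any node, the mean walk is in $\{2,3\}$ after the first round with probability at least $1/2$. It then stays in place for $m_k$ rounds with probability $r_k$. In the remaining three rounds it reaches any prescribed node with probability at least $p/4$. So the expected product has entries at least $pr_k/8$. If $\sum_kr_k=\infty$, Corollary~\ref{cor:series} applies to the even or to the odd values of $k$.

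Conversely, the expected $y$-mass sent between $2$ and $3$ in stage $k$ is at most $2r_k$. If $\sum_kr_k<\infty$, start at a stage from which these bounds sum to at most $1/4$. Then~\eqref{eq:fail} holds with probability at least $1/2$.

The criterion of Theorem~\ref{thm:main} is thus exact for this family. For $p<1$, the threshold is set by the expected retained fraction $r_k$, which is exponentially larger than the typical fraction $2^{-pm_k}$.
\end{example}

\begin{example}[Reciprocity without independence]\label{ex:adaptive}
In an \emph{ordinary} round, each of the links $1\to2$, $2\to1$, $3\to4$, $4\to3$ is present independently with probability $1/2$. An \emph{exchange} round has only the links $2\to3$ and $3\to2$. For $k=1,2,\dots$, run ordinary rounds until one ends with $y_2+y_3\le2^{-k}$, and then run one exchange round. Each wait is almost surely finite, because $k+2$ consecutive rounds with only the links $2\to1$ and $3\to4$ suffice to end it.

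Given the past, the link probabilities are symmetric at every time. Almost surely, every link of the path occurs infinitely often. Yet the total $y$-mass sent between $2$ and $3$ is at most $\sum_k2^{-k-1}=1/2$, so~\eqref{eq:fail} holds on every sample path. The infinite flow theorem for adapted consensus dynamics~\cite{TL} therefore does not carry over to push-sum.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For graphs that are independent in time, the error of push-sum is controlled by the ability of one deterministic Markov chain to meet a moving target. Under approximate reciprocity, this gives an infinite flow theorem with a rate measured in connectivity epochs. It also leads to an exact description of the independent sequences that tolerate all summable perturbations. Two questions remain open. One is to find an exact criterion for the unperturbed algorithm when $\min_i\bar y_i(t)\to0$. The other is to determine how much dependence in time Theorem~\ref{thm:flow} can allow, in view of Example~\ref{ex:adaptive}.

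\section{Appendix}

\begin{lemma}\label{lem:split}
Let $W$ be a random column-stochastic matrix.
\begin{enumerate}[(i)]
\item If $W_{jj}\ge\gamma$ almost surely for all $j$, then~\eqref{eq:split} holds with $\kappa=\gamma$.
\item If $W$ is the weight matrix of a random graph in which the links leaving each node are independent, then~\eqref{eq:split} holds with $\kappa=1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), keep only the pairs that contain $j$ in the formula for the variance:
\[
\Var_{W^j}(v)\ge\gamma\sum_iW_{ij}(v_i-v_j)^2 .
\]
The expectation of the right side is $\gamma\sum_i\bar W_{ij}(v_i-v_j)^2\ge\gamma\Var_{\bar W^j}(v)$.

For (ii), it suffices to show that $\Ex[W_{ij}W_{kj}]\ge\frac14\bar W_{ij}\bar W_{kj}$ for $i\ne k$. Let $R$ be the number of out-neighbors of $j$ outside $\{i,k\}$, and let $\theta=\Ex[1/(R+2)]$. By independence and Jensen's inequality,
\[
\Ex[W_{ij}W_{kj}]=P_{ij}P_{kj}\,\Ex\big[(R+2)^{-2}\big]\ge P_{ij}P_{kj}\theta^2 .
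\]
Also $\bar W_{ij}\le P_{ij}\,\Ex[1/(R+1)]\le2P_{ij}\theta$, and the same bound holds with $k$ in place of $i$. The required inequality follows.
\end{proof}

\end{document}
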